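\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Forbidden and Predetermined Rankings:\\ The Ordinal A Priori Bias of Relative Importance Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative importance (RI) measures divide the explained variance of a linear model among its $p$ predictors, and the result is usually read as a ranking. General Dominance (GD), Relative Weights (RW), and the Sinkhorn-corrected Green--Carroll--DeSarbo measure (GCD-SK) have no \textit{a priori bias}: averaged over all responses, every predictor receives the same share. We ask how much of the \textit{ranking} the predictor correlation matrix can still decide before a response is observed. For GD, it can exclude rankings outright. For every $p\geq5$, there is an open set of correlation matrices under which one predictor is never ranked last, even when its correlation with the response and its regression coefficient are both zero. The proportion of attainable rankings can be exponentially small in $p$. In contrast, RW and GCD-SK always attain every ranking, as does GD for $p\leq3$; the case $p=4$ is left open. The correlation matrix can also make one complete ranking more probable than all the others together. For each of the three measures, the supremum of this probability tends to $0.6827\ldots$ as $p$ grows. Finally, once an uncorrelated predictor is present, the only quadratic measures that make all rankings equally likely are orthogonalizations without reallocation.
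\end{abstract}

\section{Introduction}
Relative importance (RI) analysis attributes the explained variance of a regression to the individual predictors. Its conclusions are often ordinal. An analyst reports which attribute matters most, drops the one that matters least, or sorts the predictors as a first step in variable selection~\citep{chang2025variable}. These uses presume that the order reflects the response, and that it has not been fixed in advance by the way the predictors are correlated.

The usual benchmark for correlated predictors is General Dominance (GD)~\citep{budescu1993}, the Shapley value~\citep{shapley1953} of the sub-model coefficients of determination. Cheaper alternatives orthogonalize the predictors and then reallocate the importance of the orthogonal variables. These \textit{Orthogonalization-Reallocation Measures} (ORMs) include $w^2$~\citep{johnson1966}, the Green--Carroll--DeSarbo measure (GCD)~\citep{green1978}, and Relative Weights (RW)~\citep{genizi1993,johnson2000}.

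\citet{chang2025understanding} observed that GCD has an \textit{a priori bias}: some predictors receive more than others on average over uniformly distributed responses. \citet{chang2026bias} proved that GD has no such bias, and that an ORM avoids it exactly when its reallocation matrix is doubly stochastic. They then corrected GCD by Sinkhorn--Knopp scaling to obtain GCD-SK. Their guiding principle is that a measure should have no preference among predictors until a response is seen. Their criterion tests this principle on expected values only. We keep their response model and ask the ordinal question: \textit{once the a priori bias is removed, how much of the ranking can the correlation matrix still decide?}

We are not aware of earlier work on this question. Equal selection frequency under an uninformative response is a familiar requirement for tree-based methods~\citep{strobl2007}, and our probabilistic criterion is its analogue. GD is known to give positive importance to some predictors with a zero coefficient~\citep{gromping2007}, and \citet{caraker2026} study the instability of attribution rankings across fitted models under collinearity. Neither result restricts the rankings that can occur as the response varies. Our contributions are the following three.

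\begin{itemize}
\item We show that GD has \textit{forbidden rankings}. For every $p\geq5$, a correlation matrix can protect one predictor from last place against every response. The proof rests on a closed form for GD in a one-factor model, and five predictors are used because $1+\frac12+\frac13+\frac14$ is the first harmonic number above $2$. RW and GCD-SK have no forbidden rankings, so in this respect the benchmark is more biased than its approximations.
\item We construct \textit{predetermined rankings}. Under each of GD, RW, and GCD-SK, one of the $p!$ rankings can have probability arbitrarily close to $0.6827\ldots$ for large $p$. This is the largest value compatible with the absence of an a priori bias. For RW and GCD-SK we obtain the exact supremum for every $p$.
\item We show that no further correction of the reallocation matrix within a correlated block can remove the ordinal bias. One uncorrelated predictor exposes any nontrivial reallocation.
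\end{itemize}

Section~\ref{sec:measures} writes the measures as quadratic forms. Section~\ref{sec:bias} states the results and works through an explicit example, and Section~\ref{sec:discussion} discusses their scope. All proofs are collected in Appendix~\ref{app}.

\section{Relative Importance Measures}\label{sec:measures}
Let $X=[x_1,\ldots,x_p]$, $p\geq2$, contain standardized predictors with positive-definite correlation matrix $\Sigma=X^\top X$, and let $y$ be a standardized response. Johnson's minimal transformation is $Z=X\Sigma^{-1/2}$. The measures below depend on $y$ only through $u=Z^\top y$, and the explained variance is $\|u\|^2$. Rankings do not change when $u$ is rescaled, so a \textit{response} will mean any nonzero $u\in\R^p$. We write $P=\{1,\ldots,p\}$, $1_p$ for the vector of ones, and $J_p=1_p1_p^\top$.

A \textit{quadratic measure} assigns the importance
\[
D_i=u^\top M_iu,\qquad M_i\succeq0,\qquad \sum_{i=1}^pM_i=I_p,
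\]
where the matrices $M_i$ may depend on $\Sigma$ but not on the response.

\subsection{General Dominance}
Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $S\subseteq P$. The sub-model $S$ explains $v(S)=u^\top\Pi_Su$, and GD is
\[
D_i=\frac1p\sum_{S\subseteq P\setminus\{i\}}\binom{p-1}{|S|}^{-1}\bigl[v(S\cup\{i\})-v(S)\bigr].
\]
This is a quadratic measure in which $M_i$ is an average of the rank-one projections $\Pi_{S\cup\{i\}}-\Pi_S$. It is unaffected by rescaling the predictors. Collecting terms gives the standard difference formula
\begin{equation}\label{eq:diff}
D_i-D_j=\sum_{S\subseteq P\setminus\{i,j\}}\kappa_{|S|+1}\bigl[v(S\cup\{i\})-v(S\cup\{j\})\bigr],
\qquad \kappa_s=\frac{(s-1)!\,(p-s-1)!}{(p-1)!}.
\end{equation}
In this sum, each of the $p-1$ possible sizes of $S$ carries total weight $1/(p-1)$.

\subsection{Orthogonalization-Reallocation Measures}
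Let $\eta=(u_1^2,\ldots,u_p^2)^\top$. An ORM with a nonnegative, column-stochastic reallocation matrix $A$ returns $D=A\eta$, so that $M_i=\diag(a_{i1},\ldots,a_{ip})$. With $\circ$ denoting the entrywise product, we consider the following choices.
\begin{itemize}
\item For $w^2$, $A=I_p$.
\item For RW, $A=\Sigma^{1/2}\circ\Sigma^{1/2}$.
\item For GCD, $A$ is $\Sigma^{-1/2}\circ\Sigma^{-1/2}$ with its columns normalized.
\item For GCD-SK, $A$ is the doubly stochastic matrix of the form $\Delta_1(\Sigma^{-1/2}\circ\Sigma^{-1/2})\Delta_2$, with $\Delta_1,\Delta_2$ positive diagonal.
\end{itemize}
The last matrix exists and is unique by \citet{sinkhorn1967}, because a symmetric nonnegative matrix with positive diagonal has total support.

\section{The Ordinal A Priori Bias}\label{sec:bias}
We begin with the weakest ordinal requirement, that every ranking be possible, and show that GD violates it. We then quantify how uneven the probabilities of the rankings can be, and identify the measures for which they are equal.

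\subsection{Attainable Rankings}
Following \citet{chang2026bias}, probabilities refer to $u$ uniform on the unit sphere, with $\Sigma$ fixed. This is also the exact law of the direction of $Z^\top y$ when $y$ is standardized Gaussian white noise independent of $X$. Since $\E D_i=\tr(M_i)/p$, a quadratic measure has no a priori bias exactly when $\tr(M_i)=1$ for all $i$. This holds for GD, $w^2$, RW, and GCD-SK.

A \textit{ranking} is one of the $p!$ strict orderings $D_{i_1}>\cdots>D_{i_p}$. It is \textit{attainable} if some response produces it, and \textit{forbidden} otherwise. A measure has an \textit{ordinal a priori bias} at $\Sigma$ unless every ranking has probability $1/p!$.

\begin{proposition}[Cases without forbidden rankings]\label{prop:attain}
RW and GCD-SK attain every ranking for every $\Sigma$. GD attains every ranking if $p\leq3$, or if $\sum_{j\neq i}|\Sigma_{ij}|\leq1/4$ for all $i$.
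\end{proposition}

Appendix~\ref{app:attain} contains the proof. A doubly stochastic ORM has a response, $u=1_p$, at which all predictors tie. For RW and GCD-SK, this tie can be broken in any direction. Given the close empirical agreement between these measures and GD, one might expect the same of GD. The next subsection shows that this is false.

\subsection{A One-Factor Model with Forbidden Rankings}
Let $m=p-1$ and $K=\{1,\ldots,m\}$. For a vector $a$, write $a(S)=\sum_{i\in S}a_i$. Choose positive weights $\omega_1,\ldots,\omega_m$ and $\epsilon>0$, and put
\begin{equation}\label{eq:model}
C=\frac1\epsilon J_p+\diag\Bigl(\frac1{\omega_1},\ldots,\frac1{\omega_p}\Bigr),
\qquad \omega_p=-\omega(K)-2\epsilon .
\end{equation}
This is a one-factor covariance matrix with one negative uniqueness, known in factor analysis as a Heywood case. It describes $m$ items together with a slightly noisy weighted composite of them.

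\begin{proposition}[GD in the one-factor model]\label{prop:formula}
The matrix $C$ is positive definite. For the corresponding correlation matrix, there are linear coordinates $(t,h)\in\R^m\times\R$ on the space of responses such that, for every $k\in K$, the difference $D_k-D_p$ equals
\begin{equation}\label{eq:F}
F_k^\epsilon(t,h)=\frac{t_k^2}{\omega_k}-\frac12\sum_{S:\,k\in S\subseteq K}\kappa_{|S|}\,\frac{h^2+(2t(S)-T)^2}{\epsilon+\omega(S)},
\qquad T=t(K).
\end{equation}
At $\epsilon=0$, these forms satisfy
\begin{equation}\label{eq:harmonic}
\sum_{k=1}^m\omega_kF_k^0(t,h)=-\frac{H_m}{2}\,h^2-\frac{H_m-2}{2}\,T^2,
\qquad H_m=\sum_{s=1}^m\frac1s,
\end{equation}
for every choice of the weights.
\end{proposition}

The derivation is in Appendix~\ref{app:formula}. Since $H_m>2$ exactly when $m\geq4$, Eq.~\eqref{eq:harmonic} says that, in the limit, a composite of four or more items is always at least as important as their weighted average. For $\epsilon>0$ this inequality must sometimes fail, because both sides have mean $1/p$. However, it can fail only near the subspace $h=T=0$. To put the composite last, a response must therefore lie near this subspace and make all the items almost equally important. An exact tie there imposes $m-1$ homogeneous equations on $m-1$ variables, and suitable weights leave them without a nonzero solution. This leads to our main result.

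\begin{proposition}[A predictor that GD never ranks last]\label{prop:never}
For every $p\geq5$, there is a nonempty open set of positive-definite correlation matrices for which GD satisfies
\[
D_p>\min_{k<p}D_k\qquad\text{for every response.}
\]
\end{proposition}

\begin{corollary}[Almost all rankings can be forbidden]\label{cor:few}
For every $p\geq5$, there is a positive-definite correlation matrix for which GD attains at most a proportion $(4/5)^{\lfloor p/5\rfloor}$ of the $p!$ rankings.
\end{corollary}

Both statements are proved in Appendix~\ref{app:never}. Proposition~\ref{prop:never} covers, in particular, the $(p-2)$-dimensional space of responses for which $x_p$ has zero marginal correlation and zero regression coefficient. A rule that discards the predictor with the smallest GD never discards $x_p$, even then. No response makes all predictors equally important, either. For the matrices of Corollary~\ref{cor:few} and large $p$, almost every ranking that RW or GCD-SK is able to report is one that GD reports for no response.

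\subsection{Predetermined Rankings}
The absence of forbidden rankings leaves open how likely each ranking is. Let
\[
\alpha_p=\Prob\bigl(u_1^2<1/p\bigr),
\]
which is the probability that a Student variable with $p-1$ degrees of freedom lies in $(-1,1)$. Thus $\alpha_3\approx0.577$, $\alpha_{10}\approx0.657$, and $\alpha_p\to\alpha_\infty=\Prob(\chi_1^2<1)\approx0.6827$.

\begin{proposition}[Largest probability of a complete ranking]\label{prop:predetermined}
\leavevmode
\begin{enumerate}
\item[(a)] Every quadratic measure without an a priori bias satisfies $\Prob(D_i>D_j)\leq\alpha_p$ for all $i,j$.
\item[(b)] For RW and for GCD-SK, $\sup_\Sigma\Prob(D_1>D_2>\cdots>D_p)=\alpha_p$ for every $p$.
\item[(c)] For GD, $\lim_{p\to\infty}\sup_\Sigma\Prob(D_1>D_2>\cdots>D_p)=\alpha_\infty$.
\end{enumerate}
\end{proposition}

The proof occupies Appendix~\ref{app:predetermined}. Part~(a) is a general fact about Gaussian quadratic forms. It serves only to certify that the constructions are optimal, and we do not count it among our contributions. \citet[Lemma~3.1]{he2008} give the bound with $0.97$ in place of $\alpha_p$, and the proof included here follows the perturbation method of \citet{szekely2003}.

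Parts~(b) and~(c) show that the worst case for one comparison can be approached by all $\binom p2$ comparisons at once. In both constructions, every difference $D_i-D_j$ with $i<j$ is nearly a positive multiple of the same quadratic form. The response then decides little more than whether a fixed ranking is reported forwards or backwards. For RW and GCD-SK, the required reallocation matrix can be prescribed directly. For GD, we encode the ranking in near-linear dependencies among overlapping groups of predictors.

\subsection{Measures without Ordinal Bias}
It is natural to look for a second correction that equalizes the probabilities of the rankings. Suppose that we append predictors that are uncorrelated with each other and with the existing ones. GD and the four ORMs of Section~\ref{sec:measures} give each new predictor its squared correlation with the response, and leave the other values unchanged. This property alone rules out a nontrivial correction.

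\begin{proposition}[Reallocation creates ordinal bias]\label{prop:rigid}
Let $M_1,\ldots,M_m$ be any quadratic measure for $m$ predictors. Append $\ell\geq1$ uncorrelated predictors as above, so that $D_j=u_j^2$ for $j>m$.
\begin{enumerate}
\item[(a)] If $\tr(M_i)\geq1$, then $\Prob(D_i>D_{m+1})\geq1/2$, with equality only if $M_i$ is a rank-one projection.
\item[(b)] The enlarged measure has no ordinal a priori bias if and only if $M_i=q_iq_i^\top$ for an orthonormal basis $q_1,\ldots,q_m$.
\item[(c)] If $\theta_i>0$ is the largest eigenvalue of $M_i$, then $x_i$ is ranked first with probability at most $\ell^{-1/\theta_i+o(1)}$ as $\ell\to\infty$. Each appended predictor is ranked first with probability $(1+o(1))/\ell$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:rigid} for the proof. The measures in part~(b) are orthogonalizations followed by the identity reallocation, such as $w^2$. Parts~(a) and~(c) show that the bias has two directions. Without an a priori bias, a predictor that takes part in a reallocation usually beats a given uncorrelated predictor, yet it is underrepresented at the top of a long list. No near-singularity is needed. For two predictors with correlation $\rho$, GD, RW, and GCD-SK all have $\theta_i=(1+\sqrt{1-\rho^2})/2$, so $\rho=0.8$ gives the bound $\ell^{-5/4+o(1)}$.

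\subsection{Numerical Illustration}
Proposition~\ref{prop:never} is proved by compactness, but an instance with $p=6$ can be checked by hand. Take $\omega_1=\cdots=\omega_5=1$ and $\epsilon=1/200$. The five items then have common correlation $200/201$, and each has correlation $\sqrt{200400/201201}\approx0.998$ with the composite.

Write $t_k=\bar t+\zeta_k$ with $\sum_k\zeta_k=0$. Over the sets $S\subseteq K$ of size $s$ that contain $k$, the averages of $\zeta(S)$ and $\zeta(S)^2$ are
\[
\frac{5-s}{4}\,\zeta_k\qquad\text{and}\qquad\frac{5-s}{12}\bigl[(5-2s)\zeta_k^2+(s-1)\|\zeta\|^2\bigr].
\]
Equation~\eqref{eq:F} becomes
\[
D_k-D_6=a\zeta_k^2+(5-3a)\,\bar t\,\zeta_k-b\|\zeta\|^2-c\,\bar t^{\,2}-d\,h^2,
\]
where $d>0$ and the other coefficients are listed in Table~\ref{tab:coef}.

\begin{table}[ht]
\centering
\caption{Coefficients of the six-predictor example. Sums run over $s=1,\ldots,5$.}
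\label{tab:coef}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}\hline
$a=1-\frac1{30}\sum\frac{(5-s)(5-2s)}{s+\epsilon}$ & $b=\frac1{30}\sum\frac{(5-s)(s-1)}{s+\epsilon}$ & $c=\frac1{10}\sum\frac{(2s-5)^2}{s+\epsilon}-1$\\ \hline
$0.599269$ & $0.119215$ & $0.702895$\\ \hline
\end{tabular}
\end{table}

Suppose that all five differences are nonnegative for some response. Adding them gives $5c\,\bar t^{\,2}+5dh^2\leq(a-5b)\|\zeta\|^2$. Hence $\zeta\neq0$, and after scaling to $\|\zeta\|=1$ we have $|\bar t|<0.031$. Three of the $\zeta_k$ are all nonnegative or all nonpositive, and their sum is at most $\sqrt{6/5}$ in absolute value. One of them therefore has $\zeta_k^2\leq2/15$, and for this item
\[
D_k-D_6\leq\tfrac2{15}a+0.031\sqrt{\tfrac2{15}}\,(5-3a)-b<-0.003 .
\]
This contradiction shows that GD never ranks the composite last.

\section{Discussion and Conclusion}\label{sec:discussion}
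Equal expected importance says little about the neutrality of a ranking. For GD, RW, and GCD-SK alike, it is compatible with a single ranking occurring about two times in three. For GD, it is also compatible with almost all rankings being impossible. Agreement with GD and freedom from ordinal bias are therefore different goals. The measure $w^2$, which approximates GD poorly in the simulations of \citet{chang2026bias}, is the only one considered here that meets the second goal for every $\Sigma$.

The extremal matrices in Propositions~\ref{prop:never} and~\ref{prop:predetermined} are severely multicollinear, and the differences between the ranked values can be very small. They establish worst cases and should not be read as typical behavior. Proposition~\ref{prop:rigid} shows that a milder bias is present at ordinary correlations. In applications, the a priori rank probabilities depend only on $\Sigma$, so they can be simulated and reported together with the observed ranking and the sizes of the gaps.

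Several questions remain. We have not decided whether GD has forbidden rankings for $p=4$. Our construction fails there because $H_3<2$. We also do not know whether a predictor can be excluded from the last $k$ positions for every $k$, or the exact supremum in Proposition~\ref{prop:predetermined}(c) for finite $p$.

\appendix
\section{Technical Derivations and Proofs}\label{app}
Rankings are scale invariant, so in probability calculations we replace $u$ by a standard Gaussian vector $g$ whenever convenient. The standard basis vectors are denoted by $e_1,e_2,\ldots$.

\subsection{Proof of Proposition~\ref{prop:attain}}\label{app:attain}
\begin{proof}
By the Schur product theorem, $\Sigma^{1/2}\circ\Sigma^{1/2}$ and $\Sigma^{-1/2}\circ\Sigma^{-1/2}$ are positive definite. The reallocation matrices of RW and GCD-SK are therefore invertible, and they satisfy $A1_p=1_p$. For any $d\in\R^p$ and small $\delta>0$, the vector $\eta=1_p+\delta A^{-1}d$ is positive and so comes from a response. It gives $D=1_p+\delta d$, which is ordered like $d$.

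For GD, let $b_j$ and $b_j^*$ be the $j$-th columns of $\Sigma^{1/2}$ and $\Sigma^{-1/2}$. Then $\Pi_Sb_j=b_j$ for $j\in S$, and $\Pi_Sb_j^*=0$ for $j\notin S$. Hence $b_j^{*\top}\Pi_Sb_j=\mathbf 1\{j\in S\}$ and $b_j^{*\top}M_ib_j=\mathbf 1\{i=j\}$, so the $M_i$ are linearly independent. It follows that every nontrivial linear combination of the $M_i-M_p$, $i<p$, is nonzero and traceless, and thus indefinite. This settles $p=2$.

For $p=3$, we use the theorem of \citet{brickman1961}: in dimension at least three, the image of the unit sphere under a pair of real quadratic forms is convex. By indefiniteness, the image under $(D_1-D_3,D_2-D_3)$ lies in no closed half-plane whose boundary passes through the origin. It therefore contains a neighborhood of the origin, and all six rankings occur.

Finally, suppose that $\sum_{j\neq i}|\Sigma_{ij}|\leq1/4$ for all $i$, and use the coordinates $r=\Sigma^{1/2}u$. Then
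\[
v(S\cup\{i\})-v(S)=\frac{(r_i-\Sigma_{iS}\Sigma_{SS}^{-1}r_S)^2}{1-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}} .
\]
The Neumann series bounds the $\ell_\infty$ operator norm of $\Sigma_{SS}^{-1}$ by $4/3$. Hence the denominator lies in $[11/12,1]$, and $|\Sigma_{iS}\Sigma_{SS}^{-1}r_S|\leq1/3$ for $r\in[0,1]^p$. Thus $D_i\leq4/33$ on the face $r_i=0$ of this cube, and $D_i\geq4/9$ on the face $r_i=1$. By the Poincar\'e--Miranda theorem~\citep{kulpa1997}, a continuous map from the cube to $\R^p$ has a zero if each of its components has opposite signs on the corresponding pair of faces. So $D$ takes every value in $(4/33,4/9)^p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}
\begin{proof}
The block of $C$ indexed by $K$ is positive definite. Since $\omega(P)=-2\epsilon$,
\[
\det C=\frac{1+\omega(P)/\epsilon}{\omega_1\cdots\omega_p}=\frac{-1}{\omega_1\cdots\omega_p}>0,
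\]
so $C$ is positive definite.

Rescale the predictors to have covariance matrix $C$, and let $c$ be their vector of covariances with the response. It is an invertible linear function of $u$. The Sherman--Morrison formula gives
\[
v(S)=c_S^\top C_{SS}^{-1}c_S=\sum_{i\in S}\omega_ic_i^2-\frac{\bigl(\sum_{i\in S}\omega_ic_i\bigr)^2}{\epsilon+\omega(S)} .
\]
This is a weighted sum of squares about the weighted mean, formed from the values $c_i$ with weights $\omega_i$ and one more value $0$ with weight $\epsilon$. It is unchanged when $c_p$ is subtracted from all these values. With $t_i=\omega_i(c_i-c_p)$, so that $t_p=0$, we obtain
\begin{equation}\label{eq:vS}
v(S)=\epsilon c_p^2+\sum_{i\in S}\frac{t_i^2}{\omega_i}-\tilde v(S),
\qquad \tilde v(S)=\frac{(t(S)-\epsilon c_p)^2}{\epsilon+\omega(S)} .
\end{equation}
Set $h=T-2\epsilon c_p$. The map $c\mapsto(t_1,\ldots,t_m,h)$ is linear and invertible.

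We apply Eq.~\eqref{eq:diff} to the pair $(k,p)$. The first two terms of Eq.~\eqref{eq:vS} contribute $t_k^2/\omega_k$. For the third, we pair each set with its complement and use $\kappa_s=\kappa_{p-s}$:
\[
D_k-D_p=\frac{t_k^2}{\omega_k}-\sum_{S:\,k\in S\subseteq K}\kappa_{|S|}\bigl[\tilde v(S)-\tilde v(P\setminus S)\bigr].
\]
Because $\epsilon+\omega(P\setminus S)=-(\epsilon+\omega(S))$, the bracket equals
\[
\frac{(t(S)-\epsilon c_p)^2+(T-t(S)-\epsilon c_p)^2}{\epsilon+\omega(S)}
=\frac{h^2+(2t(S)-T)^2}{2(\epsilon+\omega(S))}.
\]
This proves Eq.~\eqref{eq:F}.

At $\epsilon=0$, multiplying by $\omega_k$ and summing over $k$ cancels every denominator:
\begin{equation}\label{eq:cancel}
\sum_k\omega_kF_k^0=\|t\|^2-\frac12\sum_{\varnothing\neq S\subseteq K}\kappa_{|S|}\bigl[h^2+(2t(S)-T)^2\bigr].
\end{equation}
As in \citet{owen1972}, we write the weights as beta integrals,
\begin{equation}\label{eq:beta}
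\kappa_s=\int_0^1\theta^{s-1}(1-\theta)^{m-s}\,d\theta .
\end{equation}
If $S$ contains each element of $K$ independently with probability $\theta$, then
\[
\E(2t(S)-T)^2=T^2+4\theta(1-\theta)(\|t\|^2-T^2).
\]
After the contribution of the empty set is removed, the sum over $S$ in Eq.~\eqref{eq:cancel} equals
\[
\int_0^1\Bigl[\frac{1-(1-\theta)^m}{\theta}(h^2+T^2)+4(1-\theta)(\|t\|^2-T^2)\Bigr]d\theta
=H_m(h^2+T^2)+2\|t\|^2-2T^2 .
\]
Substitution gives Eq.~\eqref{eq:harmonic}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:never} and Corollary~\ref{cor:few}}\label{app:never}
\begin{proof}[Proof of Proposition~\ref{prop:never}]
On the subspace $h=T=0$,
\begin{equation}\label{eq:restricted}
F_k^0=\frac{t_k^2}{\omega_k}-2\sum_{S:\,k\in S\subseteq K}\kappa_{|S|}\frac{t(S)^2}{\omega(S)} .
\end{equation}
Call $(\omega_1,\ldots,\omega_m)$ \textit{tie-free} if these $m$ forms have no common zero with $T=0$ and $t\neq0$.

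\medskip\noindent\textit{Step 1: the weights $(1,1,1,2)$ are tie-free.}
Here $\kappa_1=1/4$ and $\kappa_2=\kappa_3=1/12$. We use $t(S)^2=t(K\setminus S)^2$, and let $j$ and $k$ range over $\{1,2,3\}$. Equation~\eqref{eq:restricted} reads
\begin{align*}
F_k^0&=\frac{t_k^2}2-\frac{(t_k+t_4)^2}{18}-\sum_{j\neq k}\Bigl[\frac{(t_j+t_4)^2}{12}+\frac{t_j^2}{24}\Bigr]-\frac{t_4^2}{18},\\
F_4^0&=\frac{t_4^2}4-\sum_j\Bigl[\frac{(t_j+t_4)^2}{18}+\frac{t_j^2}{24}\Bigr].
\end{align*}
Write $t_k=\tau+\zeta_k$ with $\zeta_1+\zeta_2+\zeta_3=0$, so that $t_4=-3\tau$. Then
\[
72\,(F_k^0-F_j^0)=(\zeta_k-\zeta_j)\bigl[41(\zeta_k+\zeta_j)+70\tau\bigr],
\qquad 72\,F_4^0=7\,(15\tau^2-\|\zeta\|^2).
\]
Consider a common zero. If $\zeta=0$, then $\tau=0$ and $t=0$. Otherwise, the first identity shows that the $\zeta_k$ take exactly two values, whose sum is $-70\tau/41$. Up to order, $\zeta=s(2,-1,-1)$ with $s=-70\tau/41\neq0$. The second identity now requires $6\cdot70^2=15\cdot41^2$, that is, $29400=25215$. This is false, so the weights are tie-free.

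\medskip\noindent\textit{Step 2: tie-free weights exist for all $m\geq4$.}
Let $m\geq5$, suppose that $(\omega_1,\ldots,\omega_{m-1})$ is tie-free, and let $\omega_m\to0$ in Eq.~\eqref{eq:restricted}. Since $\kappa_1=1/m$, the form $\omega_mF_m^0$ converges to $(1-2/m)t_m^2$. For $k<m$, the denominators in $F_k^0$ are at least $\omega_k$, so $F_k^0$ converges as well.

A common zero of the limiting forms has $t_m=0$. There, the terms for $S$ and $S\cup\{m\}$ merge with coefficient $\kappa_{|S|}+\kappa_{|S|+1}$. By Eq.~\eqref{eq:beta}, this is the coefficient of $S$ in the model with $m-1$ items. The first $m-1$ limiting forms thus reduce to those of the smaller model, which forces $t=0$. Having no common zero on the unit sphere of $\{T=0\}$ is an open condition on the forms. Hence the weights are tie-free for small $\omega_m>0$.

\medskip\noindent\textit{Step 3: conclusion.}
Fix tie-free weights with $m\geq4$, and suppose that $F_k^0(t,h)\geq0$ for all $k$. Since $H_m\geq25/12>2$, Eq.~\eqref{eq:harmonic} forces $h=T=0$ and $F_k^0=0$ for all $k$. Hence $t=0$. This shows that $\min_kF_k^0<0$ on the unit sphere of $\R^m\times\R$.

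On this compact set, $F_k^\epsilon\to F_k^0$ uniformly, so $\min_kF_k^\epsilon<0$ there for all small $\epsilon>0$. For such an $\epsilon$, Proposition~\ref{prop:formula} and homogeneity give $\min_kD_k<D_p$ for every response. The matrices $M_i$ depend continuously on $\Sigma$, so this strict inequality on the sphere $\|u\|=1$ persists for all nearby correlation matrices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
Let $\Sigma$ be block diagonal, with $\lfloor p/5\rfloor$ copies of a $5\times5$ matrix from Proposition~\ref{prop:never} and an identity block for the remaining predictors. Then $v$ is a sum over the blocks, and GD can be computed within each block. No attainable ranking places the fifth predictor of a block below the other four. In a uniformly random ordering, the orders within different blocks are independent and uniform. The proportion of orderings that satisfy all these constraints is therefore $(4/5)^{\lfloor p/5\rfloor}$.
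\end{proof}

\subsection{Proof of Proposition~\ref{prop:predetermined}}\label{app:predetermined}
\begin{proof}[Proof of (a)]
For $c\neq0$, put $Q_c=\frac12\sum_kc_kg_k^2$ and $\Psi(c)=\Prob(Q_c>0)$. The matrix $M_j-M_i$ is traceless, and there is nothing to prove if it is zero. After diagonalizing it, we need only show that $\Psi(c)\geq1-\alpha_p$ whenever $\sum_kc_k=0$. This is clear for $p=2$.

Let $p\geq3$. Being continuous and scale invariant, $\Psi$ attains its minimum on the punctured hyperplane at some $c$. A vector with only two nonzero entries gives $1/2$, whereas $\Psi(2,-1,-1,0,\ldots,0)=1-1/\sqrt3<1/2$. So $c$ has at least three nonzero entries. Near $c$, the characteristic function $\varphi_c(x)=\prod_k(1-\mathrm ixc_k)^{-1/2}$ is then uniformly $O(|x|^{-3/2})$. Thus $Q_c$ has a continuous density $f$ that vanishes at infinity. Linear combinations of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal~\citep{yamazato1978}, so $f$ is unimodal. Differentiating the Fourier inversion formula gives
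\[
\frac{\partial\Psi}{\partial c_k}=\frac12\Lambda_c(c_k),\qquad
\Lambda_c(a)=\frac1{2\pi}\int_\R\frac{\varphi_c(x)}{1-\mathrm ixa}\,dx=\int_0^\infty f(-as)e^{-s}\,ds .
\]
By minimality, all $\Lambda_c(c_k)$ equal one number $\mu>0$.

Let $\psi(x)=f(-x)-\mu$. The set $\{\psi>0\}$ is a bounded open interval, and $\psi$ tends to $-\mu$ at infinity. The integral $\int_0^\infty\psi(c_ks)e^{-s}ds$ vanishes for a positive and for a negative $c_k$. The interval therefore meets both half-lines and equals $(x_-,x_+)$ with $x_-<0<x_+$. In particular, $\Lambda_c(0)>\mu$, so no $c_k$ is zero. For $a>0$, the function
\[
ae^{x_+/a}\bigl(\Lambda_c(a)-\mu\bigr)=\int_0^\infty\psi(x)e^{(x_+-x)/a}\,dx
\]
has a strictly negative derivative, since $(x_+-x)\psi(x)$ is nonnegative on $(0,\infty)$ and not identically zero. Hence all positive $c_k$ share one value $a$, and $\Lambda_c'(a)<0$. In the same way, all negative $c_k$ are equal.

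Suppose that the positive value is repeated, say $c_1=c_2=a$, and let $c(\delta)=c+\delta(e_1-e_2)$. The Fourier integral shows that $\Lambda_c'(a)$ is jointly continuous near $(c,a)$. For small $\delta>0$, it follows that
\[
\frac{d}{d\delta}\Psi(c(\delta))=\frac12\bigl[\Lambda_{c(\delta)}(a+\delta)-\Lambda_{c(\delta)}(a-\delta)\bigr]<0,
\]
contrary to minimality. Up to order and scale, therefore, $c=(p-1,-1,\ldots,-1)$ and $\Psi(c)=1-\alpha_p$.
\end{proof}

\begin{proof}[Proof of (b)]
The upper bound follows from (a). Choose $a_1>\cdots>a_p$ with sum zero and $\delta>0$, and set
\[
E=aa^\top+\delta(I_p-J_p/p),\qquad A=J_p/p+\epsilon E .
\]
For small $\epsilon>0$, the matrix $A$ is symmetric and doubly stochastic with positive entries. Its entrywise square root is
\[
R=J_p/\sqrt p+\tfrac12\epsilon\sqrt p\,E+O(\epsilon^2).
\]
Since $E1_p=0$ and $E\succeq\delta I_p$ on $1_p^\perp$, the matrix $R$ is positive definite for small $\epsilon$. Its rows have unit norm, so $\Sigma=R^2$ is a correlation matrix whose RW reallocation is exactly $A$.

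The same $A$ occurs for GCD-SK. Let $N=R^{-1}\circ R^{-1}$. The function $\frac12\sum_{i,j}N_{ij}e^{s_i+s_j}-\sum_is_i$ is coercive on $\R^p$, because $N$ is nonnegative with positive diagonal. At a minimizer, put $\Delta=\diag(e^{s_i/2})$. The first-order conditions say that $\tilde R=\Delta R^{-1}\Delta$ has rows of unit norm. Thus $\tilde\Sigma=\tilde R^2$ is a correlation matrix, and
\[
\tilde\Sigma^{-1/2}\circ\tilde\Sigma^{-1/2}=\Delta^{-2}A\Delta^{-2}.
\]
Its GCD-SK reallocation is therefore $A$.

In both cases, $D_i-D_j=\epsilon[(a_i-a_j)\,a^\top\eta+\delta(\eta_i-\eta_j)]$. As $\delta\to0$, the probability of $D_1>\cdots>D_p$ tends to $\Prob(a^\top\eta>0)$. As $a\to(1,\ldots,1,1-p)$, this in turn tends to $\alpha_p$.
\end{proof}

\begin{proof}[Proof of (c)]
Again, only the lower bound is needed. Throughout, $p$ is large, $N=\lceil p^{1/4}\rceil$, and $q=\lfloor p/2\rfloor$.

\medskip\noindent\textit{Step 1: groups of predictors.}
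There are sets $C_1,\ldots,C_N\subseteq P$, of sizes $s_1,\ldots,s_N$, such that
\begin{enumerate}
\item[(i)] $N<s_a\leq3p^{7/8}$ for all $a$, and $s_{a+1}\geq s_a+\sqrt p$ for $a<N$;
\item[(ii)] $|C_b\setminus C_a|\geq\sqrt p$ whenever $a\neq b$;
\item[(iii)] for any $i\neq j$, some $C_a$ contains exactly one of $i$ and $j$.
\end{enumerate}
To see this, put each index in each $C_a$ independently with probability $(1+a/N)p^{-1/8}$. By Hoeffding's inequality, with probability tending to one, all $|C_a|$ and $|C_b\setminus C_a|$ lie within $p^{9/16}$ of their means. Consecutive mean sizes differ by $p^{7/8}/N\sim p^{5/8}$, and all the means are of order $p^{7/8}$. This gives (i) and (ii). Property (iii) fails with probability at most $p^2\exp(-p^{1/8})$.

Relabel the indices in lexicographic order of their membership vectors. Then, for $i<j$, the first set that separates them contains $j$ and not $i$.

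\medskip\noindent\textit{Step 2: the correlation matrix.}
Let $\xi_a\in\R^p$ be supported on $C_a$, with all nonzero entries of $\xi_1,\ldots,\xi_N$ algebraically independent. For $S\subseteq P$, let $\nu(S)$ be the dimension of the space of $\beta\in\R^N$ for which $\sum_a\beta_a\xi_a$ is supported in $S$. The rank of a matrix with algebraically independent nonzero entries is the size of a largest matching in its support~\citep{edmonds1967}. Applying this to the rows outside $S$, together with the defect form of Hall's theorem~\citep{ore1955}, gives
\begin{equation}\label{eq:nu}
\nu(S)=\max_{\mathcal J\subseteq\{1,\ldots,N\}}\Bigl(|\mathcal J|-\Bigl|\bigcup_{b\in\mathcal J}C_b\setminus S\Bigr|\Bigr).
\end{equation}
By (i), $\nu(\varnothing)=0$, so the $\xi_a$ are linearly independent.

Let $V$ be a $p\times p$ matrix whose first $q$ rows are generic vectors orthogonal to all $\xi_a$, and whose other rows are generic vectors in $\R^p$. For example, the rows can be drawn as independent Gaussian vectors in these spaces. Let $L(S)$ be the set of $k$ such that row $k$ of $V$, restricted to the columns $S$, is not in the span of the earlier restricted rows. The orthogonal complement of the $\xi_a$ restricts to a space of dimension $|S|-\nu(S)$ on these columns. Since $q+N\leq p$, genericity gives
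\[
L(S)=\{1,\ldots,d\}\cup\{q+1,\ldots,q+n-d\},\qquad n=|S|,\quad d=\min\{q,\,n-\nu(S)\}.
\]
Thus $V$ is invertible, and $L(S)$ depends only on $n$ and $\nu(S)$. In particular,
\begin{equation}\label{eq:pivots}
L(S)=\begin{cases}\{1,\ldots,n\},&\text{if }\nu(S)=0\text{ or }n\geq q+\nu(S),\\
\{1,\ldots,n-1\}\cup\{q+1\},&\text{if }\nu(S)=1\text{ and }n\leq q.\end{cases}
\end{equation}

Let $\Sigma_\epsilon$ be the Gram matrix of the normalized columns of $\diag(\epsilon,\epsilon^2,\ldots,\epsilon^p)V$. By rotation invariance of the response, we may use these columns in place of those of $\Sigma_\epsilon^{1/2}$. The span of the columns $S$ of $V$ has an echelon basis with leading entries in the rows $L(S)$. After the rows are scaled, these basis vectors converge in direction to $e_k$, $k\in L(S)$. Hence $\Pi_S\to\diag(\mathbf 1_{L(S)})$ as $\epsilon\to0$. By Eq.~\eqref{eq:diff}, $(p-1)(M_i-M_j)$ converges to $\diag(f^{ij})$, where
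\begin{equation}\label{eq:fij}
f^{ij}=\sum_{n=1}^{p-1}\E_n\bigl[\mathbf 1_{L(S\cup\{i\})}-\mathbf 1_{L(S\cup\{j\})}\bigr].
\end{equation}
Here $\E_n$ and $\Prob_n$ refer to a uniformly random $(n-1)$-element subset $S$ of $P\setminus\{i,j\}$. Terms with $n\geq q+N$ vanish by Eq.~\eqref{eq:pivots}.

\medskip\noindent\textit{Step 3: the first separating group dominates.}
Fix $i<j$, let $C_a$ be the first set that separates them, and put $s=s_a$. Call $b$ \textit{active} if $|C_b\setminus S|\leq N$. When Eq.~\eqref{eq:nu} is applied to $S\cup\{i\}$ or $S\cup\{j\}$, any $\mathcal J$ with a positive value consists of active indices. Let $\mathcal E$ be the event that some $b>a$ is active, or that $a$ and some $b<a$ are both active. Outside $\mathcal E$, there are two cases.
\begin{itemize}
\item Every active index is smaller than $a$. Each active set then contains both or neither of $i$ and $j$. So $\nu(S\cup\{i\})=\nu(S\cup\{j\})$, and also $C_a\not\subseteq S\cup\{j\}$.
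\item The only active index is $a$. Then $\nu(S\cup\{i\})=0$ and $\nu(S\cup\{j\})=\mathbf 1\{C_a\subseteq S\cup\{j\}\}$.
\end{itemize}
In both cases, the bracket in Eq.~\eqref{eq:fij} equals $e_n-e_{q+1}$ if $n\leq q$ and $C_a\subseteq S\cup\{j\}$, and it equals zero otherwise. Put
\[
\gamma_n=\Prob_n\bigl(C_a\subseteq S\cup\{j\}\bigr)=\binom{n-1}{s-1}\Big/\binom{p-2}{s-1},
\qquad \Gamma=\sum_{n\leq q}\gamma_n=\frac qs\,\gamma_q .
\]
The sequence $\gamma_n$ is nondecreasing, and $\gamma_{n+1}/\gamma_n=n/(n-s+1)\leq2$ for $n\geq q$. Hence $\gamma_n\leq2^N\Gamma$ for $n<q+N$.

On $\mathcal E$, the set $S$ contains all but at most $2N$ elements of one of the sets $C_b$ with $b>a$, or $C_a\cup C_b$ with $b<a$. By (i) and (ii), each of these has at least $s+\sqrt p$ elements. So $S$ contains one of at most $Np^{2N}$ fixed sets, each of size at least $s+\sqrt p-2N$. For $n<q+N$ we have $(n-1)/(p-2)\leq2/3$, so a fixed set of size $k\geq s$ lies in $S$ with probability at most $\gamma_n(2/3)^{k-s}$. Therefore
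\[
\Prob_n(\mathcal E)\leq Np^{2N}2^N(2/3)^{\sqrt p-2N}\,\Gamma\leq e^{-\sqrt p/3}\,\Gamma
\]
for large $p$, because $N\log p=o(\sqrt p)$. The bracket in Eq.~\eqref{eq:fij} always has $\ell_1$ norm at most $p$. Summing over $n$ yields
\begin{equation}\label{eq:profile}
\bigl\|f^{ij}/\Gamma-(\lambda^{ij}-e_{q+1})\bigr\|_1\leq p(p+2)e^{-\sqrt p/3},
\qquad \lambda^{ij}=\sum_{n\leq q}\frac{\gamma_n}{\Gamma}\,e_n .
\end{equation}
Here $\lambda^{ij}$ is a probability vector with $\|\lambda^{ij}\|_2^2\leq\|\lambda^{ij}\|_\infty=s/q=O(p^{-1/8})$. All these bounds are uniform in $i<j$.

\medskip\noindent\textit{Step 4: one coordinate decides the ranking.}
For nonnegative $\lambda$ and $x>0$, \citet[Lemma~1]{laurent2000} show that
\[
\Prob\Bigl(\Bigl|\sum_n\lambda_n(g_n^2-1)\Bigr|>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x\Bigr)\leq2e^{-x}.
\]
Take $x=p^{1/16}$ and a union bound over the pairs $i<j$. The error in Eq.~\eqref{eq:profile} contributes at most $p(p+2)e^{-\sqrt p/3}\|g\|^2$, which tends to zero in probability. Writing $\Gamma^{ij}$ for the value of $\Gamma$ at the pair $(i,j)$, we conclude that
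\[
\max_{i<j}\Bigl|\frac1{\Gamma^{ij}}\sum_nf^{ij}_ng_n^2-(1-g_{q+1}^2)\Bigr|\longrightarrow0\quad\text{in probability.}
\]
The probability that $\sum_nf_n^{ij}g_n^2>0$ for all $i<j$ thus tends to $\Prob(\chi_1^2<1)=\alpha_\infty$. For each fixed $p$, Fatou's lemma shows that this probability is at most $\liminf_{\epsilon\to0}\Prob(D_1>\cdots>D_p)$ under $\Sigma_\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}
\begin{proof}
Let $G$ be the distribution function of $\chi_1^2$, which is strictly increasing and strictly concave on $[0,\infty)$. With $u=g$, the appended importance values are independent $\chi_1^2$ variables, independent of $D_1,\ldots,D_m$.

(a) Let $\lambda_1,\ldots,\lambda_m$ be the eigenvalues of $M_i$, with sum $\Lambda\geq1$. Then
\[
\Prob(D_i>D_{m+1})=\E\,G\Bigl(\sum_k\lambda_kg_k^2\Bigr)\geq\E\,G\Bigl(\sum_k\frac{\lambda_k}{\Lambda}g_k^2\Bigr)\geq\sum_k\frac{\lambda_k}{\Lambda}\,\E\,G(g_k^2)=\frac12 .
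\]
Equality requires $\Lambda=1$ and a single nonzero eigenvalue.

(b) If every ranking has the same probability $1/(m+\ell)!$, then $\Prob(D_i>D_{m+1})=1/2$ for all $i\leq m$. By (a), no trace exceeds one. The traces sum to $m$, so all equal one, and (a) gives $M_i=q_iq_i^\top$. The identity $\sum_iq_iq_i^\top=I_m$ makes these $m$ vectors orthonormal. Conversely, for an orthonormal basis, all $m+\ell$ importance values are independent $\chi^2_1$ variables.

(c) Fix $\theta>\theta_i$ and $\delta\in(0,1)$, and let $x=2(1-\delta)\log\ell$. Since $\E\,e^{D_i/(2\theta)}$ is finite, Markov's inequality gives
\[
\Prob(x_i\text{ is ranked first})\leq\Prob(D_i>x)+G(x)^\ell\leq O\bigl(\ell^{-(1-\delta)/\theta}\bigr)+\exp\bigl(-\ell^{\,\delta+o(1)}\bigr).
\]
Letting $\theta\downarrow\theta_i$ and $\delta\downarrow0$ proves the first claim. In particular, an appended predictor is first with probability tending to one, and the second claim follows by symmetry.
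\end{proof}

\end{document}
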